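# The Price of Concavity in Ordinal Peer-evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal peer evaluation infers the skills of $n$ students from their pairwise comparisons of one another's work. Shah, Bradley, Parekh, Wainwright and Ramchandran showed that no monotone, grader-dependent model has a log-likelihood that is concave in the skills. This leaves open the usual remedy of rewriting the model in new variables. We determine what that remedy costs. Every concave rewriting of every such model needs at least $\binom n2-1$ parameters, and their Refereed Bradley-Terry-Luce model attains this number. For logistic models in which grading ability is a positive non-decreasing function of skill, the exact cost for $n\ge7$ is $n-1$, $\binom n2-1$ or $n(n-2)$, according as that function is constant, affine and non-constant, or not affine. Under continuity and non-degeneracy conditions, quadratic lower bounds also hold for log-concave approximations, and for all convex losses that are Fisher consistent with a target independent of the grading assignment. Concavity has a statistical cost as well. Take a Lipschitz grader-dependent model with skills in a compact interval and probabilities in $(0,1)$, and $k\le n^2$ random comparisons per student. The best log-concave family containing the model has minimax prediction risk of order $k^{-1/2}$, against $O(\log(2k)/k)$ for the model itself.

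## 1 Introduction

A course with thousands of students can grade open-ended work by asking the students to grade one another. In *ordinal* peer evaluation, a grader sees two answers and picks the better one, and the platform infers each student's skill from these choices. One expects stronger students to be more reliable graders. Shah et al. [1] formalized this expectation in three axioms and proposed the Refereed Bradley-Terry-Luce (RBTL) model. Related models give each grader a free reliability parameter, in peer grading [2], in rank aggregation [3] and in the evaluation of language models [4].

Modeling the grader makes inference harder. The classical Bradley-Terry-Luce (BTL) model [5, 6] has a concave log-likelihood in $n-1$ parameters. In contrast, the main theorem of [1] says that under the three axioms no strictly increasing transform of the comparison probability is concave in the skills. Similar impossibility results are known for crowdsourced labeling [7] and for intransitive preferences [8]. Grader-dependent models are therefore usually fitted by local methods, and the convergence guarantee of [3] assumes a starting point near the truth.

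The theorem of [1] concerns one parameterization. Its Corollary 2 permits extra parameters, but only if the original model is a convex slice of the larger one. The usual way to convexify a problem is to treat nonlinear functions of the unknowns as new variables. This always succeeds if one spends a variable on each of the order $n^3$ possible comparisons. How far the impossibility theorem extends is thus a question about the number of variables, in the spirit of extended formulations in combinatorial optimization [9].

This paper answers the question exactly. Under the axioms of [1] alone, the impossibility persists for every change of variables into fewer than $\binom n2-1$ dimensions, and the RBTL model shows that it stops there. Under further conditions, stated with each result, we extend the bound to convex losses other than the likelihood and to approximate models. We also find the best minimax rate that a log-concave enlargement of the model can have.

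The closest dimension bounds that we know concern convex surrogate losses. Ramaswamy and Agarwal [10] show that a surrogate calibrated for the pairwise disagreement loss on $n$ items needs $\binom n2-2$ dimensions, and Finocchiaro et al. [11] generalize their method. That bound allows arbitrary distributions of preferences, which already have at least quadratically many degrees of freedom. Our models have at most $n$ degrees of freedom, and the quadratic cost is caused by convexity itself.

Section 2 defines concave lifts and describes their structure. Section 3 presents the lower bounds and the constructions that match them, and Section 4 concludes. The lower bounds are proved in the appendix.

## 2 Skills vs. Lifted Parameters

### 2.1 Models of Peer Evaluation

There are $n\ge3$ students, with skills $\mathbf w=(w_1,\dots,w_n)$ in a non-degenerate interval $I\subseteq\mathbb R$. A *model* is a function $P:I^3\to[0,1]$ with $P(g,x,y)+P(g,y,x)=1$. It gives the probability that a grader of skill $g$ prefers an answer of quality $x$ to one of quality $y$. In particular $P(g,x,x)=\frac12$. The axioms of [1] are as follows.

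**Axiom 1** For $x>y$, the value $P(g,x,y)$ is non-decreasing in $g$.

**Axiom 2** The value $P(g,x,y)$ is non-decreasing in $x$ and non-increasing in $y$.

**Axiom 3** For some $g,g',x,c\in I$, we have $P(g,x,c)\ne P(g',x,c)$.

Let $T$ be the set of triples $t=(i;j,\ell)$ of distinct students, and let $P_t(\mathbf w)=P(w_i,w_j,w_\ell)$. Write $\sigma(z)=1/(1+e^{-z})$ and $\operatorname{logit}=\sigma^{-1}$. The RBTL model is $P(g,x,y)=\sigma\big((ag+b)(x-y)\big)$. We always take $a>0$ and $ag+b>0$ on $I$, so that it satisfies the axioms.

### 2.2 Concave Lifts

A *concave family of dimension $D$* consists of a convex set $\Theta\subseteq\mathbb R^D$ and functions $p_t:\Theta\to[0,1]$, $t\in T$, with the following property. For each $t$ there is a strictly increasing function $m$ such that $m(p_t)$ and $m(1-p_t)$ are finite and concave on $\Theta$. The family is *log-concave* if one can take $m=\log$ for every $t$. This says that the log-likelihood of every data set is finite and concave.

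The family is a *lift* of $P$ if for every $\mathbf w\in I^n$ there is a point $\theta(\mathbf w)\in\Theta$ with
$$p_t(\theta(\mathbf w))=P_t(\mathbf w)\qquad\text{for all }t\in T .$$
The map $\theta(\cdot)$ need not be continuous, its coordinates need not belong to individual students, and different triples may use unrelated functions $p_t$. Let $D_n(P)$ be the least dimension of a concave lift of $P$.

### 2.3 What Concavity Forces

Despite this freedom, each $p_t$ depends on $\theta$ through a single linear function.

**Lemma 1** *In a concave family, for each $t$ there are a vector $v_t$ and a strictly increasing function $\phi_t$ on $p_t(\Theta)$ such that $\phi_t(p_t(\theta))=\langle v_t,\theta\rangle$ for all $\theta\in\Theta$.*

The geometry behind this lemma is classical: a function whose level sets are flat but not parallel has no concave increasing transform. The observation goes back to de Finetti, Fenchel and Aumann; see Reny [12]. We include a proof of the form that we need.

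For log-concave families the links $\phi_t$ are also uniformly regular. Let $\Phi$ be the set of functions $\phi:(0,1)\to\mathbb R$ with $\phi(\frac12)=0$ and
$$\tfrac12(q'-q)\ \le\ \phi(q')-\phi(q)\ \le\ \tfrac12(\operatorname{logit}q'-\operatorname{logit}q)\qquad\text{for all }q<q'. \tag{1}$$

**Lemma 2** *In a log-concave family, for each $t$ there is a $\phi_t\in\Phi$ such that $\phi_t(p_t(\theta))$ is affine in $\theta$.*

## 3 The Cost of Concave Inference

### 3.1 The Number of Parameters

**Theorem 1** *If $P$ satisfies Axioms 1, 2 and 3, then $D_n(P)\ge\binom n2-1$. The RBTL model has a log-concave lift of exactly this dimension.*

The construction uses the standard device of treating products as variables. With $g_i=aw_i+b$, we have $g_i(w_j-w_\ell)=(g_ig_j-g_ig_\ell)/a$. Take one real parameter $\theta_{ij}=\theta_{ji}$ for each pair of students, fix $\theta_{12}=0$, and set
$$p_{(i;j,\ell)}(\theta)=\sigma(\theta_{ij}-\theta_{i\ell}),\qquad \theta_{ij}(\mathbf w)=(g_ig_j-g_1g_2)/a. \tag{2}$$
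This is a logistic regression, and hence log-concave.

If $m(P)$ were concave on $I^3$, then $I^n$ would be a concave lift of dimension $n$. Since $\binom42-1>4$, we obtain the following.

**Corollary 1** *Under Axioms 1, 2 and 3, no strictly increasing real-valued transform of $P$ is concave on $I^3$, whatever the interval $I$.*

For $I=\mathbb R$ this is Theorem 1 of [1]. For bounded intervals it removes the assumption, made in Corollary 3 of [1], that the model contains a random or a perfect grader.

**Corollary 2** *Under Axioms 1, 2 and 3, a concave lift with $d$ parameters per student and $d_0$ shared parameters has $d\ge\frac{n-1}2-\frac{d_0+1}n$.*

Thus no fixed number of latent traits per student restores concavity. For the class of 1879 students studied in [1], a concave lift needs at least 1,764,380 parameters.

### 3.2 Refereed Models

The affine rule $g_i=aw_i+b$ was chosen in [1] as a simple example. Consider the more general models
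$$P(g,x,y)=\sigma\big(\gamma(g)(x-y)\big),\qquad \gamma:I\to(0,\infty)\text{ non-decreasing}. \tag{3}$$
Among these, the affine rule is the only one that meets the bound of Theorem 1.

**Theorem 2** *For the model (3) and $n\ge7$,*
$$D_n(P)=\begin{cases}n-1&\text{if $\gamma$ is constant,}\\ \binom n2-1&\text{if $\gamma$ is affine and not constant,}\\ n(n-2)&\text{otherwise.}\end{cases}$$
*In each case a log-concave lift attains the minimum.*

In the $2n$ variables $w_i$ and $1/\gamma(w_i)$, every sublevel and superlevel set of (3) is convex. An argument that used only convexity of these sets could therefore not prove a superlinear bound.

### 3.3 General Convex Losses

One might give up the likelihood and minimize some other convex loss. A *convex loss of dimension $D$* consists of a convex set $\Theta\subseteq\mathbb R^D$ and convex functions $L_t^+,L_t^-:\Theta\to\mathbb R$. For $t=(i;j,\ell)$, the first is charged when $j$ wins and the second when $\ell$ wins. Neither need be a function of a predicted probability, so Lemma 1 no longer applies.

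Call the loss *Fisher consistent* for $P$ if there is a map $\theta:I^n\to\Theta$ such that, for all $t,\mathbf w,\mathbf w'$,
$$\theta(\mathbf w)\text{ minimizes }P_t(\mathbf w')L_t^++(1-P_t(\mathbf w'))L_t^-\quad\Longleftrightarrow\quad P_t(\mathbf w')=P_t(\mathbf w). \tag{4}$$
From right to left, this says that one target $\theta(\mathbf w)$ minimizes the expected loss under every assignment of graders. From left to right, it says that the loss does not confuse two different probabilities for a comparison.

Call $P$ *regular* if it satisfies Axiom 1, is continuous with values in $(0,1)$, is strictly increasing in $x$, and there are $g,g',c\in I$ with $c<\sup I$ such that
$$\limsup_{x\downarrow c}\frac{P(g,x,c)-\frac12}{P(g',x,c)-\frac12}<1. \tag{5}$$
Condition (5) says that some grader is better than another on close calls. The model (3) is regular whenever $\gamma$ is continuous and not constant.

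**Theorem 3** *If $P$ is regular, then every convex loss satisfying (4) has dimension at least $\binom n2-1$.*

The logistic loss of the lift (2) satisfies (4), so this bound is also exact for the RBTL model.

### 3.4 Approximate Models and Sparse Assignments

An exact lift may be more than a platform needs. It may accept a small error, and it may care only about the comparisons that it assigned. We measure error by Pearson's divergence $\chi^2(q,p)=(q-p)^2/(p(1-p))$. Call a set $S\subseteq T$ *spread* if, for each $(i;j,\ell)\in S$, no other triple of $S$ contains both $i$ and $j$.

**Theorem 4** *Let $P$ be continuous with values in $(0,1)$. Let the skills be i.i.d. from a distribution $\nu$ whose support is a compact subset of $I$ containing points $g,g',x,c$ as in Axiom 3. There is a constant $\kappa=\kappa(P,\nu)>0$ such that, for every log-concave family of dimension $D$, every measurable map $\theta(\cdot)$ and every spread set $S$,*
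$$\mathbb E\sum_{t\in S}\chi^2\big(P_t(\mathbf w),p_t(\theta(\mathbf w))\big)\ \ge\ \kappa\,(|S|-D). \tag{6}$$
*Moreover, the expected error averaged over all $t\in T$ is at least $\kappa\big(1-D/\binom{n-1}2\big)$.*

Vanishing average error thus needs $(1-o(1))n^2/2$ parameters, even when the true skills are available for choosing $\theta$. For the RBTL model, $\binom n2-1$ parameters give zero error, so the threshold is sharp.

Now suppose that $kn$ triples are assigned independently and uniformly at random, with $k=o(n)$. A random triple contains a given pair with probability $6/(n(n-1))$. Discarding an expected fraction of at most $6k/(n-1)$ of the triples therefore leaves a spread set. By (6), vanishing error needs essentially one parameter per comparison, even for a family designed after seeing the assignment.

### 3.5 The Number of Comparisons

A family with many parameters can still be easy to learn if $\Theta$ is tightly constrained. Suppose that $kn$ triples are drawn independently and uniformly from $T$, with independent outcomes drawn from $p_t(\theta)$. The *minimax risk* of the family is
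$$\inf_{\hat p}\ \sup_{\theta\in\Theta}\ \mathbb E\ \frac1{|T|}\sum_{t\in T}\big(\hat p_t-p_t(\theta)\big)^2,$$
where the infimum is over all estimators. The minimax risk of $P$ itself is defined in the same way, with a supremum over $\mathbf w\in I^n$.

**Theorem 5** *Let $P$ take values in $(0,1)$ and satisfy Axiom 3, and let $1\le k\le n^2$. There are constants $\kappa,C>0$, depending only on $P$, such that:*

*(a) Every log-concave lift of $P$, of any dimension, has minimax risk at least $\kappa/\sqrt k$.*

*(b) If $I$ is compact and $P$ is Lipschitz, then some log-concave lift has minimax risk at most $C/\sqrt k$, while $P$ itself has minimax risk at most $C\log(2k)/k$.*

In a large class, under the conditions of (b), error $\epsilon$ costs $O(\epsilon^{-1}\log(1/\epsilon))$ comparisons per student in the original model and order $\epsilon^{-2}$ in the best log-concave lift. Part (a) concerns the worst case over the lift. It does not restrict an estimator that only has to work when the data come from $P$.

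The square-root rate is familiar from one-bit matrix completion over norm balls [13, 14], and we borrow the block structure of those lower bounds. The new step is to find such blocks inside every lift of every grader-dependent model.

## 4 Conclusions

The non-concavity theorem of [1] extends to every change of variables into fewer than $\binom n2-1$ dimensions, and no further. Its authors' RBTL model is extremal. Under the conditions of Theorems 3 and 4, the quadratic cost survives a change of loss or a small approximation error. These are bounds on convex formulations, and they do not bound the running time of general algorithms. It remains open whether Theorem 3 holds when the population minimizer may vary with the assignment and is then decoded, as in the indirect elicitation of [11].

## Appendix

### A.1 Proof of Lemma 1

Write $p=p_t$, $U=m(p)$ and $V=m(1-p)$. If $p$ is constant, take $v_t=0$. Otherwise pass to the affine hull, so that $\Theta$ has a non-empty interior $O$. There are four steps:

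- Step 1: On each line, $p$ is constant or strictly monotone.
- Step 2: The level set through an interior point is a hyperplane section of $\Theta$.
- Step 3: These hyperplanes have a common oriented normal $e$.
- Step 4: The functions $p$ and $\langle e,\cdot\rangle$ order all of $\Theta$ in the same way.

*Proof of Step 1:* Both $p$ and $1-p$ are quasi-concave, so $p$ is monotone on the intersection of $\Theta$ with any line. Suppose that $p$ is constant on a subsegment. Its midpoint is then a local, and hence global, maximizer of both $U$ and $V$ on the line. So $p$ is constant on the line.

*Proof of Step 2:* Let $v$ be a supergradient of $U$ at $\theta\in O$. We claim that
$$\operatorname{sign}\big(p(\theta')-p(\theta)\big)=\operatorname{sign}\langle v,\theta'-\theta\rangle\qquad\text{for all }\theta'\in\Theta. \tag{7}$$
If the inner product is negative, this follows from the supergradient inequality. If it is positive, apply that inequality at $\theta-\epsilon(\theta'-\theta)$ and use Step 1. If it is zero, then the interior point $\theta$ maximizes $p$ on the line, so $p$ is constant there by Step 1.

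Since $p$ is not constant, $v\ne0$. Equation (7) also shows that two interior points on the same level have the same supergradients.

*Proof of Step 3:* Fix $\theta_0\in O$, with level hyperplane $H$ and unit normal $e$ pointing towards larger $p$. Choose $\theta_1,\dots,\theta_{D-1}\in H\cap O$ so that $\theta_0,\dots,\theta_{D-1}$ affinely span $H$. Near $s=0$, the functions $u_h(s)=U(\theta_h+se)$ are concave and strictly increasing, and they agree at $0$.

The right derivative of $u_h$ at $s$ is positive, and equals the minimum of $\langle v,e\rangle$ over the supergradients at $\theta_h+se$ [15, Theorem 23.4]. By Step 2 it depends only on the value $u_h(s)$. The inverses of the $u_h$ are therefore continuous functions with the same right derivatives and a common value, so they coincide near $U(\theta_0)$.

Hence, for small $|s|$, the points $\theta_h+se$ lie on one level, whose hyperplane must be $H+se$. The oriented normal is thus locally constant on $O$. Since $O$ is connected, it is constant.

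*Proof of Step 4:* By (7), the two orders agree on any pair that contains an interior point. The set $\langle e,O\rangle$ is the interior of the interval $\langle e,\Theta\rangle$. Comparing through an interior point therefore settles every pair except two maximizers, or two minimizers, of $\langle e,\cdot\rangle$.

At a maximizer $\theta'$ we have $U(\theta')\ge\sup_OU$ by (7). Concavity along a segment from $\theta'$ into $O$ gives the reverse inequality. So $p$ is constant on the maximizers. The same argument with $V$ handles the minimizers. The lemma follows with $v_t=e$. ■

### A.2 Proof of Lemma 2

If $p_t$ is constant, take $\phi_t(q)=q-\frac12$. Otherwise Lemma 1 gives $p_t=F(\langle v_t,\cdot\rangle)$, where $F$ is strictly increasing on an interval, and $\log F$ and $\log(1-F)$ are concave.

The function $F$ is continuous. In the interior and at a right endpoint this follows from concavity of the increasing function $\log F$. At a left endpoint it follows from concavity of the decreasing function $\log(1-F)$. In the interior, the two concavity conditions give $F'_-\ge F'_+$ and $F'_-\le F'_+$ respectively. So $F$ is differentiable there, and $F'>0$.

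For $\phi=F^{-1}$, the two conditions say that $q\phi'(q)$ is non-decreasing and $(1-q)\phi'(q)$ is non-increasing. Hence $\phi'$ has a finite positive limit at any endpoint of its domain that lies in $(0,1)$. Extend $\phi$ linearly beyond such endpoints with these slopes, which preserves both monotonicity properties. Rescale affinely so that $\phi(\frac12)=0$ and $\phi'(\frac12)=1$. Then
$$\frac12\le\frac1{2\max(q,1-q)}\le\phi'(q)\le\frac1{2\min(q,1-q)}\le\frac1{2q(1-q)},$$
and integration gives (1). ■

### A.3 Proof of Theorem 1

The upper bound is (2). For the lower bound, take a concave lift of dimension $D$ and a constant skill vector $\mathbf w^0$. By Lemma 1,
$$f_t(\mathbf w):=\phi_t(P_t(\mathbf w))-\phi_t(\tfrac12)=\langle v_t,\theta(\mathbf w)-\theta(\mathbf w^0)\rangle. \tag{8}$$
So the functions $f_t$ span a space of dimension at most $D$. We show that they are linearly independent for $t$ in
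$$T^*=\{(i;j,n):1\le i<j\le n-1\}\ \cup\ \{(n-1;j,n):1\le j\le n-2\}. \tag{9}$$
This set has $\binom{n-1}2+n-2=\binom n2-1$ elements. Call the middle index $j$ the *level* of a triple.

We first find $c',x'$ with $P(c',x',c')\ne\frac12$. By Axioms 2 and 3, there are $g_0$ and $x_0>y_0$ with $P(g_0,x_0,y_0)>\frac12$. Put $c'=\max(g_0,x_0)$ and $x'=y_0$. Axioms 1 and 2 give $P(c',c',x')>\frac12$, and hence $P(c',x',c')<\frac12$.

Suppose that $\sum_{t\in T^*}\alpha_tf_t=0$, and let $j$ be the lowest level with a non-zero coefficient. Give all students above $j$ a common skill. Every triple of a higher level then compares two equal answers, so only the terms of level $j$ remain.

Take $g,g',x,c$ from Axiom 3. Let the common skill be $c$ and let $w_j=x$. For $i<j$, switching $w_i$ from $g$ to $g'$ changes $f_{(i;j,n)}$ and no other remaining term. Hence $\alpha_{(i;j,n)}=0$ for all $i<j$.

The only term that can be left is that of $(n-1;j,n)$, when $j\le n-2$. Now let the common skill be $c'$ and let $w_j=x'$. Then $f_{(n-1;j,n)}\ne0$, so its coefficient vanishes too. This contradicts the choice of $j$. ■

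### A.4 Proof of Theorem 2

If $\gamma$ is constant, the differences $w_j-w_n$ give a log-concave lift of dimension $n-1$. Conversely, for each $j<n$ take the function (8) for one triple that compares $j$ with $n$. These $n-1$ functions are independent, as one sees by changing $w_j$ alone in a constant skill vector. The affine, non-constant case is Theorem 1.

Now let $\gamma$ not be affine. Take a parameter $\theta_{ij}$ for each ordered pair, and let $p_{(i;j,\ell)}=\sigma(\theta_{ij}-\theta_{i\ell})$ and $\theta_{ij}(\mathbf w)=\gamma(w_i)w_j$. Shifting each row so that one designated entry is zero gives a log-concave lift of dimension $n(n-2)$.

For the lower bound, keep only the triples $(i;j,\ell)$ with $j<\ell$. In (8) we have $f_t=\lambda_t\big(\gamma(w_i)(w_j-w_\ell)\big)$, where $\lambda_t$ is strictly increasing on the interval $Z=\bigcup_g\gamma(g)(I-I)$ and $\lambda_t(0)=0$. The function $\lambda_t$ is continuous, because $\phi_t$ is increasing and its image $\langle v_t,\Theta\rangle$ is an interval. Call $t$ *linear* if $\lambda_t$ is linear on $Z$. Let $\Delta_i$ denote the operation of evaluating at two values of $w_i$ and subtracting. There are three steps:

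- Step 1: If $t=(i;j,\ell)$ is not linear, then some difference $\Delta_i\Delta_j\Delta_\ell f_t$ is non-zero.
- Step 2: The functions $\gamma(w_i)w_j$, $i\ne j$, are linearly independent.
- Step 3: The functions $f_t$ span at least $n(n-2)$ dimensions.

*Proof of Step 1:* Suppose that all such differences vanish. Take two values $\gamma_0<\gamma_1$ of $\gamma$, and let $h(z)=\lambda_t(\gamma_1z)-\lambda_t(\gamma_0z)$. Using $w_j\in\{x,u\}$ and $w_\ell\in\{y,u\}$ gives
$$h(x-y)=h(x-u)+h(u-y)\qquad\text{for all }x,u,y\in I .$$
Since $h$ is continuous, it is linear on $I-I$. With $r=\gamma_0/\gamma_1<1$, we get $\lambda_t(z)-\lambda_t(rz)=\beta z$ on $\gamma_1(I-I)$, for some $\beta$. Summing this identity at $z,rz,r^2z,\dots$ gives $\lambda_t(z)=\beta z/(1-r)$ there. These intervals are nested and cover $Z$ as $\gamma_1$ varies, so $t$ is linear.

*Proof of Step 2:* Apply $\Delta_i\Delta_j$ to a relation $\sum\alpha_{ij}\gamma(w_i)w_j=0$. This gives $\alpha_{ij}s+\alpha_{ji}s'=0$ for any two slopes $s,s'$ of chords of $\gamma$. There are at least two distinct slopes, and $s$ and $s'$ vary independently. Hence $\alpha_{ij}=\alpha_{ji}=0$.

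*Proof of Step 3:* For each grader $i$, form a graph on the other $n-1$ students by joining $j$ and $\ell$ when $(i;j,\ell)$ is linear. Let it have $c_i$ connected components. The incidence vectors of its edges span $n-1-c_i$ dimensions. By Step 2, the linear triples therefore span $\sum_i(n-1-c_i)$ dimensions. Every function in this span is a sum of functions of two skills.

Each vertex of the $i$th graph has at least $c_i-1$ non-neighbors, so grader $i$ has at least $(n-1)(c_i-1)/2$ non-linear triples. A set of three students carries three triples. The number of such sets that carry a non-linear triple is thus at least
$$\sum_i\frac{(n-1)(c_i-1)}6\ \ge\ \sum_i(c_i-1).$$
Choose one non-linear triple from each of these sets. The operator $\Delta_i\Delta_j\Delta_\ell$ annihilates every function that omits one of $w_i,w_j,w_\ell$. By Step 1, the chosen functions are therefore independent modulo the span of the linear triples. Hence $D\ge\sum_i(n-1-c_i)+\sum_i(c_i-1)=n(n-2)$. ■

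### A.5 Proof of Theorem 3

Let $\mathcal V$ be the space of functions of $\mathbf w$ that are affine in $\theta(\mathbf w)$, so that $\dim\mathcal V\le D+1$. Put $\beta_t(\mathbf w)=L_t^-(\theta(\mathbf w))$. There are three steps:

- Step 1: Increments of $\beta_t$ are approximated by members of $\mathcal V$.
- Step 2: One member $f_t\in\mathcal V$ gives an approximation whose relative error vanishes on close calls.
- Step 3: The constant function and the $f_t$, $t\in T^*$, are linearly independent.

Step 3 gives $D\ge|T^*|=\binom n2-1$.

*Proof of Step 1:* Fix $\mathbf w^0$ and let $p=P_t(\mathbf w^0)$. Extend the losses by $+\infty$ outside $\Theta$. For proper convex functions with a common domain, the subdifferential of a sum is the sum of the subdifferentials [15, Theorem 23.8]. So, by (4), there is a subgradient $v$ of $L_t^-$ at $\theta(\mathbf w^0)$ such that $-\frac{1-p}pv$ is a subgradient of $L_t^+$ there. This choice of balanced subgradients is also the starting point of [10, 11].

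Let $f(\mathbf w)=\langle v,\theta(\mathbf w)-\theta(\mathbf w^0)\rangle$, and suppose that $q=P_t(\mathbf w)>p$. By (4), $\theta(\mathbf w)$ minimizes $qL_t^++(1-q)L_t^-$ and $\theta(\mathbf w^0)$ does not. Combining this with the two subgradient inequalities gives
$$f(\mathbf w)\le\beta_t(\mathbf w)-\beta_t(\mathbf w^0)<\frac q{1-q}\Big(L_t^+(\theta(\mathbf w^0))-L_t^+(\theta(\mathbf w))\Big)\le\frac{q(1-p)}{p(1-q)}f(\mathbf w). \tag{10}$$
The last factor exceeds $1$, so $f(\mathbf w)>0$. In particular, $\beta_t(\mathbf w)>\beta_t(\mathbf w^0)$ whenever $P_t(\mathbf w)>P_t(\mathbf w^0)$.

*Proof of Step 2:* Let $W_t=\{\mathbf w:P_t(\mathbf w)>\frac12\}$ and $u_t=\beta_t-\inf_{W_t}\beta_t$. The infimum is finite, by comparison with a constant skill vector. By Step 1 and continuity of $P$, the function $u_t$ is positive on $W_t$, and $u_t(\mathbf w)\to0$ whenever $P_t(\mathbf w)\to\frac12$ within $W_t$.

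Apply Step 1 along a sequence of points $\mathbf w^0\in W_t$ with $P_t(\mathbf w^0)\to\frac12$. By (10), the resulting functions $f$ are bounded at each point of $W_t$. The restriction of $\mathcal V$ to $W_t$ is finite-dimensional, so a subsequence converges pointwise on $W_t$ to the restriction of some $f_t\in\mathcal V$. In the limit, (10) gives $f_t\le u_t\le\frac q{1-q}f_t$. Therefore
$$0\le u_t-f_t\le4\big(P_t-\tfrac12\big)u_t\qquad\text{on }W_t. \tag{11}$$

For small $s>0$, let $\lambda_t(s)$ be the value of $u_t$ at one chosen point with $P_t=\frac12+s$. Then $\lambda_t$ is positive and increasing, and $\lambda_t(0+)=0$. If $s$ is a continuity point of $\lambda_t$ and $P_t(\mathbf w)\to\frac12+s$, then $u_t(\mathbf w)\to\lambda_t(s)$, by the monotonicity in Step 1.

*Proof of Step 3:* Take $g,g',c$ from (5). By Axiom 1 we may assume that $g'\ge c$. Suppose that $\alpha_0+\sum_{t\in T^*}\alpha_tf_t=0$. Setting $w_n=c$ and letting all other skills decrease to $c$ shows that $\alpha_0=0$.

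Let $j$ be the lowest level with a non-zero coefficient. For $i<j$, write $\alpha_i,\lambda_i$ for the objects of the triple $(i;j,n)$. Write $\alpha_*,\lambda_*$ for those of $(n-1;j,n)$, omitting this term if $j=n-1$. Let $\Lambda=\sum_{i<j}|\alpha_i|\lambda_i$. For $x>c$, define
$$s=P(g',x,c)-\tfrac12,\qquad s_-=P(g,x,c)-\tfrac12,\qquad s_*=P(c,x,c)-\tfrac12 .$$
Each is continuous and strictly increasing in $x$, and tends to $0$ as $x\downarrow c$. For some $r\in(0,1)$ and all $x$ near $c$, we have $s_-\le rs$ and $s_*\le s\le\frac18$. Exclude the countably many $x$ for which one of these three numbers is a discontinuity point of some $\lambda_t$.

Set $w_n=c$, $w_j=x$ and $w_i=g'$ for $i<j$. Let the skills of students $j+1,\dots,n-1$ decrease to $c$. The terms of higher levels tend to zero, and (11) gives
$$\Big|\sum_{i<j}\alpha_i\lambda_i(s)+\alpha_*\lambda_*(s_*)\Big|\le4s\big(\Lambda(s)+|\alpha_*|\lambda_*(s_*)\big). \tag{12}$$
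Since $4s\le\frac12$, it follows that
$$|\alpha_*|\lambda_*(s_*)\le3\Lambda(s). \tag{13}$$
The right side of (12) is therefore at most $16s\Lambda(s)$.

Now change one skill $w_i$, $i<j$, from $g'$ to $g$. On the left of (12) this replaces $\lambda_i(s)$ by $\lambda_i(s_-)$, and the error bound from (11) does not increase. Subtracting the two estimates gives
$$|\alpha_i|\big(\lambda_i(s)-\lambda_i(rs)\big)\le|\alpha_i|\big(\lambda_i(s)-\lambda_i(s_-)\big)\le32s\Lambda(s).$$
Summing over $i$, we get $\Lambda(rs)\ge(1-32ns)\Lambda(s)$ for all small $s$ outside a countable set.

Choose a small $s$ such that $32ns/(1-r)\le\frac12$ and none of $s,rs,r^2s,\dots$ lies in that set. Iterating gives $\Lambda(r^hs)\ge\Lambda(s)/2$ for all $h\ge0$. Since $\Lambda(0+)=0$, we conclude that $\Lambda(s)=0$. Thus every $\alpha_i$ vanishes, and so does $\alpha_*$ by (13). This contradicts the choice of $j$. ■

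### A.6 Proof of Theorem 4

Let $K$ be the support of $\nu$, and choose $\eta\in(0,\frac12)$ with $P(K^3)\subseteq[\eta,1-\eta]$. Let $\mathbb E_i$ denote averaging over $w_i$. As in the Hoeffding decomposition, $\Pi_{ij}=(1-\mathbb E_i)(1-\mathbb E_j)$ is an orthogonal projection in $L^2(\nu^n)$. It annihilates every function that omits $w_i$ or $w_j$.

We first show that
$$\kappa_0:=\inf_{\phi\in\Phi}\big\|\Pi_{ij}\,\phi(P(w_i,w_j,w_\ell))\big\|^2>0.$$
This number does not depend on $n$. By (1) and the Arzelà-Ascoli theorem, a minimizing sequence has a subsequence that converges uniformly on $[\eta,1-\eta]$ to a continuous, strictly increasing $\phi$. If $\kappa_0=0$, then by continuity $\Pi_{ij}\phi(P)$ vanishes on all of $K^3$. So $\phi(P(g,x,c))-\phi(P(g',x,c))$ does not depend on $x\in K$. It vanishes at $x=c$, and hence for every $x\in K$. This contradicts the assumption on $\nu$.

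Take $\phi_t$ from Lemma 2, and put $f_t=\phi_t(P_t(\mathbf w))$ and $\tilde f_t=\phi_t(p_t(\theta(\mathbf w)))$. Applying $(\log z)^2\le(z-1)^2/z$ to the odds ratio, and using (1), gives
$$(\tilde f_t-f_t)^2\le\frac{(p_t-P_t)^2}{4p_t(1-p_t)P_t(1-P_t)}\le\frac{\chi^2(P_t,p_t)}{2\eta}. \tag{14}$$
We may assume that the left side of (6) is finite, so that $\tilde f_t\in L^2$ for $t\in S$.

For $t=(i;j,\ell)\in S$, let $h_t=\Pi_{ij}f_t$ and $e_t=h_t/\|h_t\|$. For any other $s\in S$, both $f_s$ and $h_s$ omit $w_i$ or $w_j$, because $S$ is spread. Hence the $e_t$ are orthonormal, and the matrix $M=(\mathbb E[f_se_t])_{s,t\in S}$ is diagonal with entries $\|h_t\|\ge\sqrt{\kappa_0}$.

The matrix $\tilde M=(\mathbb E[\tilde f_se_t])_{s,t\in S}$ has rank at most $D$. Indeed, the $\tilde f_s$ span at most $D$ dimensions modulo constants, and the $e_t$ have mean zero. Bessel's inequality and the Eckart-Young theorem give
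$$\sum_{s\in S}\|\tilde f_s-f_s\|^2\ \ge\ \|\tilde M-M\|_F^2\ \ge\ \kappa_0(|S|-D).$$
With (14), this proves (6) for $\kappa=2\eta\kappa_0$.

Finally, the set $\{(i;j,n):i<j<n\}$ is spread and has $\binom{n-1}2$ elements. Averaging (6) over all relabelings of this set gives the bound for $T$. ■

### A.7 Proof of Theorem 5

Constants in this proof depend only on $P$.

*Proof of (a):* Take $g,g',x,c$ from Axiom 3. We use only these four skills, so all the probabilities involved lie in some interval $[\eta,1-\eta]$. On that interval the links $\phi_t$ of Lemma 2 are uniformly bounded and uniformly bi-Lipschitz.

Let $n'=\lfloor n/3\rfloor$ and $r=\min(\lceil\sqrt k\,\rceil,n')$, so that $\sqrt k/5\le r\le2\sqrt k$. Partition the students into a set $G$ of size $n'$, groups $H_1,\dots,H_r$ of size $\lfloor n'/r\rfloor$, and a remainder $H_0$ of size at least $n/3$. Fix $\epsilon\in(0,1]$. For each sign matrix $\zeta\in\{\pm1\}^{G\times[r]}$, draw a random skill vector as follows.

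- Draw $y\in\{\pm1\}^r$ uniformly.
- Give the students in $H_0$ skill $c$. For $h\ge1$, give the students in $H_h$ skill $x$ if $y_h=1$, and skill $c$ otherwise.
- Independently given $y$, give each $i\in G$ skill $g'$ with probability $\frac12(1+\epsilon\sin\xi_i)$, and skill $g$ otherwise. Here $\xi_i=r^{-1/2}\sum_h\zeta_{ih}y_h$.

The finite average $\theta_\zeta=\mathbb E\,\theta(\mathbf w)$ lies in $\Theta$ by convexity. By Lemma 2,
$$z_t(\zeta):=\phi_t(p_t(\theta_\zeta))=\mathbb E\,\phi_t(P_t(\mathbf w)).$$
In particular $p_t(\theta_\zeta)\in[\eta,1-\eta]$. We apply Assouad's method to the points $\theta_\zeta$.

*Separation.* Let $t=(i;j,\ell)$ with $i\in G$, $j\in H_h$ for some $h\ge1$, and $\ell\in H_0$. Such triples make up a constant fraction of $T$. We have $\mathbb E\sin\xi_i=0$ and $\mathbb E[y_h\sin\xi_i]=\rho\,\zeta_{ih}$, where
$$\rho=\sin(r^{-1/2})\cos^{r-1}(r^{-1/2})\ge0.4/\sqrt r .$$
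Since $\phi_t(P_t(\mathbf w))=0$ when $y_h=-1$,
$$z_t(\zeta)=\bar z_t+\tfrac14\epsilon\rho\,\zeta_{ih}\big(\phi_t(P(g',x,c))-\phi_t(P(g,x,c))\big),$$
where $\bar z_t$ does not depend on $\zeta$. So $p_t(\theta_\zeta)$ depends only on $\zeta_{ih}$, and its two values differ by some $\delta_t=\Omega(\epsilon/\sqrt r)$.

*Indistinguishability.* Flip one sign $\zeta_{ih}$, and consider any $t\in T$. If $t$ does not contain $i$, then $z_t$ is unchanged. Otherwise, conditional independence gives
$$\mathbb E[\phi_t(P_t(\mathbf w))\mid y]=A_t(y)+\epsilon B_t(y)\sin\xi_i,$$
where $A_t$ and $B_t$ are bounded and do not involve row $i$ of $\zeta$. Let $\xi'=\xi_i-\zeta_{ih}y_h/\sqrt r$, which does not depend on $y_h$. The flip changes $z_t$ in absolute value by
$$2\epsilon\sin(r^{-1/2})\,\big|\mathbb E[y_hB_t(y)\cos\xi']\big|. \tag{15}$$
This is always $O(\epsilon/\sqrt r)$.

Suppose that $t$ contains no member of $H_h$. Then $B_t$ depends on $y_h$ only through the skill probabilities of at most two other members of $G$. Changing $y_h$ moves each of these by at most $r^{-1/2}$. The expectation in (15) is therefore $O(r^{-1/2})$, and (15) is $O(\epsilon/r)$.

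A random triple contains $i$ with probability $3/n$. It contains both $i$ and a member of $H_h$ with probability $O(1/(nr))$. On $[\eta,1-\eta]$, the Kullback-Leibler divergence between two Bernoulli laws is at most a constant times the squared difference of their means. The divergence between the two laws of the data is thus
$$kn\cdot O\Big(\frac1{nr}\cdot\frac{\epsilon^2}r+\frac1n\cdot\frac{\epsilon^2}{r^2}\Big)=O\Big(\frac{k\epsilon^2}{r^2}\Big)=O(\epsilon^2).$$
Choose the constant $\epsilon$ so that this is at most $\frac12$. By Pinsker's inequality, the total variation distance is then at most $\frac12$.

Now draw $\zeta$ uniformly. For a triple $t$ of the separation step, condition on all signs except $\zeta_{ih}$. The two remaining laws overlap in mass at least $\frac12$. Any real number has average squared distance at least $\delta_t^2/4$ from the two candidate values of $p_t$. Every estimator therefore has expected squared error at least $\delta_t^2/8$ at $t$. Averaging over $T$ gives risk $\Omega(1/r)=\Omega(k^{-1/2})$.

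*Proof of (b):* Let $\Theta$ be the convex hull of the vectors $(\operatorname{logit}P_t(\mathbf w))_{t\in T}$, and let $p_t(\theta)=\sigma(\theta_t)$. This is a compact log-concave lift. The generating set is the image of $I^n$ under a map that is Lipschitz in the supremum norms. It is therefore bounded, with $\delta$-covering number at most $(1+C/\delta)^n$ in that norm.

By Dudley's entropy bound, its Rademacher complexity on $kn$ samples is $O(\sqrt{n/(kn)})=O(k^{-1/2})$. Taking the convex hull does not change this complexity. For a 1-Lipschitz loss, symmetrization and contraction bound the expected excess loss of the empirical minimizer by a constant times the Rademacher complexity [16, Chapters 4 and 5]. For the logistic loss, the excess loss is the average Kullback-Leibler divergence, which is at least twice the average squared error. The lift thus has risk $O(k^{-1/2})$.

For $P$ itself, use least squares over a grid in $I^n$ of spacing $k^{-1/2}$, which has at most $(C\sqrt k)^n$ points. For responses in $[0,1]$, least squares over a finite class $\mathcal F$ of $[0,1]$-valued functions on $N$ samples has risk at most a constant times the sum of the best squared approximation error and $(1+\log|\mathcal F|)/N$ [17, Theorem 7.1]. Here the first term is $O(1/k)$ and the second is $O(\log(2k)/k)$. ■
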